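# Maximal range of independent level spacings in finite quantum systems with few random couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Corps and Relaño proved that the unfolded spacings of a system with $N$ levels cannot all be independent. We study how many consecutive spacings can be independent, in total variation and at a fixed resolution. Let the Hamiltonian depend linearly on $m$ random couplings and be unfolded by a polynomial of degree $d$, with $m+d=N^{o(1)}$. We prove that independence fails beyond $(1+o(1))(m+d+2)\ln N/I$ spacings, where $I$ is the information in one measured spacing. For the disordered XXZ and Richardson-Gaudin models on $L$ sites, with $d=O(L)$, the range is thus $O(L^2)$ whatever the disorder. Two examples show that this cannot be improved in general. Spins with a fixed nonlocal interaction and uniform random fields attain the leading constant for Poisson statistics. The XXZ chain with specially chosen, very strong, independent fields attains the order $L^2$ for a discretized exponential spacing law.

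## I. Introduction

Independent level spacings are a standard signature of quantum integrability [1]. They also characterize the nearest-neighbor plasma model of intermediate statistics [2]. In a many-body system, however, exponentially many levels are generated by a few random couplings, so it is natural to ask how far this independence can extend.

Corps and Relaño [3] gave a first answer. In a Hilbert space of dimension $N$, unfolding confines the levels to an interval of length $N$, and hence the spacings cannot be globally independent. They traced the consequences in the power spectrum of the $\delta_n$ statistic (see also Refs. [4,5]) for the disordered XXZ chain and the Richardson-Gaudin model. Their numerics suggest that independence is recovered in windows much shorter than the spectrum. The length constraint cannot exclude this: any $o(N)$ among $N$ exponential variables with a fixed sum are asymptotically independent in total variation [6].

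Other known departures from Poisson statistics concern particular classes of systems. Examples are the saturation of rigidity in semiclassical spectra [7] and the quenched form factor of free fermions [8]. In the positive direction, local Poisson limits have been proved for energies that are linear in the spins [9,10]. Numerics on integrable matrices indicate that about $\ln N$ conservation laws suffice for a Poissonian spacing distribution [11]. Cipolloni, Erdős and Schröder [12] proved that a single random coupling, added to a fixed typical Wigner matrix, produces universal statistics for any fixed number of gaps. To our knowledge, none of these works determines how many spacings a given number of couplings can make independent.

Our main result is that this number is of order $m\ln N$ for $m$ couplings, at fixed resolution and for polynomial unfoldings of degree $O(m)$, when $m=N^{o(1)}$. The upper bound holds for every Hamiltonian linear in the couplings. For the two models of Ref. [3] it lowers the range from $N$ to $O(\ln^2N)$. We then construct systems that reach the bound. They are designed for this purpose, and we do not claim that the XXZ chain with the usual uniform disorder reaches it.

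In Sec. II we define independence at finite resolution. In Sec. III we prove the upper bound. In Sec. IV we show that its constant is optimal, and in Sec. V that its order is optimal within the XXZ chain. Sec. VI discusses the scope of the results and Sec. VII concludes. The two longer proofs are given in Appendices A and B.

## II. Spectral statistics

Consider

$$H(\lambda)=H_0+\sum_{a=1}^m\lambda_aH_a,\tag{1}$$

where $H_0,\dots,H_m$ are fixed $N\times N$ Hermitian matrices and $\lambda\in\mathbb R^m$ has an arbitrary distribution. The disordered XXZ chain,

$$H_{\rm XXZ}=\sum_{\ell=1}^L\omega_\ell S^z_\ell+\sum_{\ell=1}^{L-1}\mathbf S_\ell\cdot\mathbf S_{\ell+1},\tag{2}$$

has this form with $m=L$, on the full space and in each magnetization sector. So does the Richardson-Gaudin Hamiltonian of Ref. [3], a random combination of $L$ fixed charges.

Let $E_1\le\dots\le E_N$ be the levels. We select a window $E_n,\dots,E_{n+K}$ and unfold it with a polynomial $p$ of degree at most $d$ that preserves their order:

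$$s_i=p(E_{n+i})-p(E_{n+i-1})\ge0,\qquad i=1,\dots,K.\tag{3}$$

Both $n$ and $p$ may depend on the realization in any way. This covers sample-by-sample fits, averages over the position of the window, and the re-unfolding proposed in Ref. [3].

At infinite resolution, more than $m+d$ spacings cannot have a joint density, by a count of dimensions. This says nothing about approximate independence. We therefore fix a resolution $0<\epsilon\le1$ and define the *measured spacings*

$$y_i=s_i+\xi_i,\tag{4}$$

where the errors $\xi_i$ are uniform on $[0,\epsilon]$ and independent of each other and of the spectrum. Replacing $s$ by $s'$ changes the law of $y$, in total variation, by at most

$$\epsilon^{-1}\sum_i|s_i-s_i'|.\tag{5}$$

As a reference, fix a spacing law $P$ of mean one that is not a point mass. The main examples are the plasma laws $P(s;\eta)=\eta^\eta s^{\eta-1}e^{-\eta s}/\Gamma(\eta)$, with $\eta=1$ for Poisson statistics. Let $g$ be the density of $s+\xi$ when $s$ has law $P$, and put $g_K(y)=\prod_ig(y_i)$. The distance from independence is

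$$D_K=\sup_{B\subset\mathbb R^K}\Big|\Pr(y\in B)-\int_Bg_K\Big|.\tag{6}$$

It lies in $[0,1]$ and cannot decrease when the window is extended. The information in one measured spacing is

$$I_\epsilon=-\int g(y)\ln[\epsilon g(y)]\,dy.\tag{7}$$

It is finite because $P$ has a finite mean. It is positive because $\epsilon g(y)=\Pr(y-\epsilon\le s\le y)\le1$ and $P$ is not a point mass. For Poisson statistics,

$$I_\epsilon=-\frac1\epsilon\int_0^\epsilon\ln(1-e^{-y})\,dy=\ln(e/\epsilon)+O(\epsilon).$$

## III. Loss of independence in short windows

We use Theorem 2 of Warren [13]. Given $J$ real polynomials of degree at most $\Delta$ in $\nu$ variables, the set on which none of them vanishes has at most

$$2(2\Delta)^\nu\sum_{k=0}^\nu2^k\binom Jk\le2\,[2\Delta(2J+1)]^\nu\tag{8}$$

connected components. Using this bound to count the patterns produced by a few real parameters is familiar in learning theory [14].

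**Theorem 1.** For every family (1) and all $d,K,\epsilon$ there is a set $U\subset\mathbb R^K$ with

$$\operatorname{vol}U\le15N\left[\frac{18(d+1)NK^2}{\epsilon}\right]^{m+d+1}\epsilon^K\tag{9}$$

that contains every vector of measured spacings with $\sum_iy_i\le2K$, whatever the couplings, the window and the unfolding polynomial.

*Proof.* Put $\tau=\epsilon/K$ and $j_*=\lfloor2K/\tau\rfloor+1$. For $j=0,\dots,j_*$, let

$$f_j=\det[p(H(\lambda))-j\tau]=\prod_{i=1}^N[p(E_i(\lambda))-j\tau].$$

These are $J\le4K^2/\epsilon$ real polynomials of degree at most $(d+1)N$. Their $\nu=m+d+1$ variables are $\lambda$ and the coefficients of $p$.

Suppose that $\sum y_i\le2K$, so that $\sum s_i<j_*\tau$. Adding a constant to $p$ does not change the spacings. Choose it so that the unfolded window lies in $(0,j_*\tau)$ and no $f_j$ vanishes.

Each $p(E_i(\lambda))$ is continuous in the $\nu$ variables. On a connected component of the set where no $f_j$ vanishes, it cannot cross a grid point $j\tau$. The component and the index $n$ therefore determine the grid cell of every level in the window. They confine each $s_i$ to an interval of length $2\tau$, and $y$ to a cube of volume $(\epsilon+2\tau)^K\le e^2\epsilon^K$.

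Let $U$ be the union of these cubes. There are at most $N$ choices of $n$, so Eq. (8) gives Eq. (9). ∎

**Corollary.** Fix $P$, $\epsilon$ and $\gamma>0$, and let $N\to\infty$ with $m+d=N^{o(1)}$. Then $D_K\to1$ whenever

$$K\ge(1+\gamma)\frac{(m+d+2)\ln N}{I_\epsilon}.\tag{10}$$

*Proof.* By monotonicity we may take the smallest such $K$, which is $N^{o(1)}$. Eq. (9) then gives

$$\epsilon^{-K}\operatorname{vol}U\le\exp\left[\frac{1+o(1)}{1+\gamma}KI_\epsilon\right].$$

Under $g_K$, the law of large numbers shows that, with probability tending to one,

$$\sum_iy_i\le2K,\qquad\epsilon^Kg_K(y)\le\exp\left[-\frac{KI_\epsilon}{1+\gamma/2}\right].$$

Hence $U\cup\{\sum y_i>2K\}$ has vanishing probability under $g_K$. By Theorem 1 it has probability one for the Hamiltonian. ∎

For the XXZ and Richardson-Gaudin models with $d=o(L)$, independence thus extends over at most $(\ln2+o(1))L^2/I_\epsilon$ spacings.

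The bound already applies at the sizes simulated in Ref. [3]. Their XXZ data have $m=14$, $N=3432$, $d=6$ and $K=863$. Take $\epsilon=1$, so that the errors are as large as the mean spacing. Then $\operatorname{vol}U<e^{568}$. For Poisson statistics $\int g^2=e^{-1}$, and the Cauchy-Schwarz inequality gives $\int_Ug_K<e^{-147}$. Also $\int g(y)e^{0.3(y-2)}dy<0.92$, so $\sum y_i>2K$ has $g_K$-probability below $0.92^{863}$. Therefore $D_K>1-10^{-30}$ at every disorder strength.

## IV. Systems that attain the constant

### A. The model

We keep the random fields of Eq. (2) and replace the exchange term by a fixed diagonal interaction:

$$H=\sum_{\sigma\in\{\pm1\}^L}e_\sigma|\sigma\rangle\langle\sigma|+\sum_{\ell=1}^L\omega_\ell S_\ell^z,\qquad N=2^L.\tag{11}$$

The fields are independent and uniform on $[-1,1]$. The numbers $e_\sigma$ are drawn once, independently and uniformly from $[-L,L]$, as in a random energy model [15], and are then frozen. The distance $D_K$ refers only to the randomness of the $m=L$ fields, so it is a function of $e=(e_\sigma)$.

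The level density averaged over $e$ equals $N/2L$ on $[-L/2,L/2]$. We accordingly unfold with $p(E)=NE/2L$. The window consists of the first $K+1$ nonnegative levels, or of the top $K+1$ levels if there are too few.

### B. Main result

**Theorem 2.** Consider Eq. (11) with the Poisson reference law. Fix $\epsilon$ and $0<\gamma<1$, put $K_*=L\ln N/I_\epsilon$, and let $L\to\infty$.

(i) If $K\le(1-\gamma)K_*$, then $D_K\to0$ in probability over the choice of $e$.

(ii) If $K\ge(1+\gamma)K_*$, then $D_K\to1$ for every choice of $e$.

*Proof.* Part (ii) is the Corollary with $m=L$ and $d=1$. For part (i), see Appendix A.

The transition is therefore sharp, and the leading constant in Eq. (10) cannot be lowered. Each field supplies $\ln N/I_\epsilon$ independent spacings, although it is only one real number.

### C. Level repulsion

If the couplings may be dependent, a more artificial family attains the same constant for every plasma law. Let $m=\lfloor\ln N\rfloor$ and $k=\lfloor(1-\gamma)\ln N/I_\epsilon\rfloor$. Draw a list of $W=\lfloor(N-1)/mk\rfloor$ independent words, each made of $k$ independent spacings with law $P(s;\eta)$.

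A uniformly chosen word, once measured, has a density $\phi$. Over the choice of the list, $\phi$ has mean $g_k$ and variance at most $\epsilon^{-k}g_k/W$. Its relative variance is thus at most $N^{-\gamma/2+o(1)}$ wherever $\epsilon^kg_k\ge N^{-1+\gamma/2}$. Since $\int\sqrt g<\infty$, Chernoff's bound shows that the remaining set has $g_k$-probability exponentially small in $k$. We can therefore fix a list with $\|\phi-g_k\|_1\le N^{-c}$ for some $c>0$.

Let $H_0$ be diagonal, with one level at zero and $m$ identical blocks. Each block contains the $k$ partial sums of word $i$, shifted by $i\Lambda$, for $i=1,\dots,W$. Leftover levels are placed at $-\Lambda$. Let $H_a$ project onto block $a$.

Choose $i_1,\dots,i_m$ independently and uniformly. Set $\lambda_a$ equal to $-i_a\Lambda$ plus the sum of all spacings in the words $i_1,\dots,i_{a-1}$. For large $\Lambda$, the $mk$ spacings above zero are exactly the chosen words, in order. With $p(E)=E$ we obtain $D_{mk}\le mN^{-c}\to0$.

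## V. A spin chain that attains the order

### A. Main result

The interaction in Eq. (11) contains exponentially many fixed numbers. One might suspect that they are essential, and that a local chain has a much shorter range. The next theorem shows that no interaction is needed.

For $q=2^b$ with $b\ge1$ an integer, define

$$P_q(s=j/q)=\frac1q\Big(1-\frac1q\Big)^{j-1},\qquad j=1,2,\dots\tag{12}$$

This is an exponential law rounded up to a grid of mesh $1/q$. It has mean one and converges weakly to $e^{-s}$ as $q\to\infty$.

**Theorem 3.** Fix $q$. There are constants $c,c'>0$ such that, for all large $L$, one can choose independent fields $\omega_\ell$, each constant or uniform on a finite arithmetic progression, for which

$$H=\sum_{\ell=1}^L\omega_\ell\big(S_\ell^z+\tfrac12\big),\qquad N=2^L,\tag{13}$$

has the following properties.

(i) Every interval $[E,E']\subset[N^{3/4},N-N^{3/4}]$ contains $E'-E+O(L^2)$ levels. The spectrum is thus already unfolded.

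(ii) For all but a fraction $e^{-c'L}$ of the integers $E_*\in[0,N)$, the first $K=\lfloor cL^2\rfloor$ spacings above $E_*$ are within total variation $e^{-c'L}$ of independent variables with law $P_q$.

*Proof.* See Appendix B.

Part (ii) holds without measurement errors, and hence also at every resolution. It has an analogue in learning theory, where networks with $L$ weights can realize $2^{cL^2}$ patterns [16]. Here the patterns must also occur with the right probabilities, throughout the spectrum.

### B. The XXZ chain

Use the fields $L^4\omega_\ell$ in Eq. (2) and unfold with $p(E)=E/L^4$. The exchange term has norm less than $L$. By Weyl's inequality, each unfolded spacing differs by at most $2L^{-3}$ from the spacing of Eq. (13) with the same index. Eq. (5) then gives $D_K=O(1/L)$, with reference law $P_q$, in the windows of Theorem 3.

This statement concerns the full Hilbert space. For the sector $S^z=0$ used in Ref. [3], take $L$ pairs of spins $(\ell,\ell')$ with fields $\omega_\ell+3^\ell\Lambda$ and $3^\ell\Lambda$. The field energy is

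$$\sum_\ell\omega_\ell S_\ell^z+\Lambda\sum_\ell3^\ell(S_\ell^z+S_{\ell'}^z).$$

The second sum vanishes only when every pair has zero magnetization. For large $\Lambda$, the $2^L$ central levels of the sector therefore reproduce Eq. (13) up to a shift. The exchange term can then be added as before.

Together with the Corollary, this shows that the range of independence of the XXZ chain, for the law $P_q$ and maximized over the distribution of the fields, is of order exactly $L^2$.

## VI. Discussion

The obstruction found here differs from that of Ref. [3]. It comes from the number of couplings and survives re-unfolding. To avoid it for a fixed fraction of the spectrum, one needs $m+d$ to grow at least as a power of $N$.

It does not invalidate the power-spectrum formulas of Refs. [3–5]. Those involve only covariances, whereas $D_K$ tests the whole joint law. We also give no efficient way of deciding whether a measured vector belongs to $U$.

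Chaotic spectra obey the same limit. In the sine process of unit density, the $K$ spacings that follow a level have a joint density bounded by the $(K+1)$-point function. This is at most one by Hadamard's inequality, and adding errors preserves the bound. Thus $U$ has probability at most $\operatorname{vol}U$, while $\sum y_i\le2K$ with probability tending to one. For $\epsilon<1$, the Corollary therefore holds with the sine process as reference and $\ln(1/\epsilon)$ in place of $I_\epsilon$. In particular, at fixed $d$, the one-coupling universality of Ref. [12] in the unitary class cannot extend in this sense beyond $O(\ln N)$ gaps.

Two questions remain open. The fields of Theorem 3 are exponentially large and arithmetically tuned, and we have no matching lower bound for Eq. (2) with identically distributed uniform fields. We also do not know whether a local chain can attain the constant of Theorem 2.

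## VII. Conclusions

Theorem 1 and its Corollary show that, at fixed resolution, a Hamiltonian linear in $m=N^{o(1)}$ couplings and unfolded by a polynomial of degree $O(m)$ has at most $O(m\ln N)$ independent consecutive spacings. Theorem 2 shows that the leading constant is optimal in this class. Theorem 3 shows that the order is attained by spins in suitably chosen independent fields. For the XXZ chain with arbitrary disorder, the no-independence theorem of Ref. [3] can thus be improved from $N$ spacings to order $\ln^2N$, and no further.

## Appendix A: Proof of Theorem 2

The argument is a second-moment proof of channel resolvability [17]. Comparing two values of the couplings at fixed $H_0$ is also the strategy of Ref. [12]. Here we need the two spectra to decouple except with probability $N^{-L(1-o(1))}$.

By monotonicity, take $K=\lfloor(1-\gamma)K_*\rfloor$. The unfolded levels are

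$$x_\sigma(\omega)=\frac N{2L}\Big(e_\sigma+\frac{\omega\cdot\sigma}2\Big).$$

For fixed $\omega$ and random $e$ they are independent. Each is uniform on an interval of length $N$ that contains $[0,2K)$.

**Discretization.** Divide $[0,2K)$ into cells of length $h=K^{-2}$. Let $z$ run over the sets of cells with $K<|z|\le3K$. Let $\Omega_z(\omega)$ be the event that each cell of $z$ contains exactly one level and the other cells are empty. Uniformly in $z$ and $\omega$, with $k=|z|$,

$$\Pr\nolimits_e[\Omega_z(\omega)]=\frac{N!}{(N-k)!}\Big(\frac hN\Big)^k\Big(1-\frac{2K}N\Big)^{N-k}=(1+o(1))\pi(z).\tag{A1}$$

Here $\pi(z)=h^{|z|}e^{-2K}$ is the corresponding probability for a Poisson process. That process has a multiply occupied cell with probability at most $1/K$, and its number of points is $2K+o(K)$ in probability. Hence $\sum_z\pi(z)\to1$.

Let $\kappa_z\le\epsilon^{-K}$ be the density of the measured spacings when the levels sit at the left ends of the first $K+1$ cells of $z$. Define

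$$\phi_e=\sum_z\Pr\nolimits_\omega[\Omega_z(\omega)]\,\kappa_z,\qquad\hat g=\sum_z\pi(z)\kappa_z.$$

By Eq. (5), moving the levels within their cells costs at most $Kh/\epsilon\to0$. Therefore $\|\hat g-g_K\|_1\to0$. Likewise, the $L^1$ distance between $\phi_e$ and the true density of $y$ tends to zero in mean. It remains to prove that

$$\mathbb E_e\|\phi_e-\hat g\|_1\to0.\tag{A2}$$

**Two field configurations.** Given $\omega$ and $\omega'$, call $\sigma$ *shared* if $|x_\sigma(\omega)-x_\sigma(\omega')|<2K$. Let $f$ be the fraction of shared states. It does not depend on $e$.

On $\Omega_z(\omega)\cap\Omega_{z'}(\omega')$, the states that lie in $[0,2K)$ for both fields define a partial matching between $z$ and $z'$. There are at most $(9K^2)^j/j!$ matchings of size $j$. We sum over the states that occupy the cells, using the independence of the $e_\sigma$:

- Each matched pair requires a shared state and contributes at most $fN\cdot h/N=fh$.
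- Each of the other $|z|+|z'|-2j$ occupied cells contributes at most $h$.
- At least $(1-f)N-6K$ unshared states must avoid $[0,2K)$ for both fields. Each does so with probability $1-4K/N$.

Summing over $j$ gives

$$\Pr\nolimits_e[\Omega_z(\omega)\cap\Omega_{z'}(\omega')]\le\pi(z)\pi(z')\exp\Big(9K^4f+4Kf+\frac{24K^2}N\Big).\tag{A3}$$

The exponential is $1+o(1)$ when $f\le K^{-5}$.

**Large overlaps are rare.** Let $\omega$ and $\omega'$ be independent. A state is shared when $|(\omega-\omega')\cdot\sigma|<\theta$, where $\theta=8KL/N$. The moment $\mathbb Ef^{2L}$ is the probability that $2L$ independent uniform sign vectors are all shared.

Suppose that these vectors have rank $r$. Choose a nonsingular $r\times r$ submatrix and condition on the other coordinates of $\omega-\omega'$. The determinant has modulus at least one, and each coordinate has density at most $1/2$. All the vectors are therefore shared with probability at most $\theta^r$.

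A subspace of dimension $r$ contains at most $2^r$ sign vectors, since some $r$ coordinates determine the rest [18]. So the rank equals $r$ with probability at most

$$\binom{2L}r2^{(r-L)(2L-r)}\le\binom{2L}rN^{r-L}.$$

Summing over $r\le L$ gives $\mathbb Ef^{2L}\le(32KL/N)^L$. By Markov's inequality,

$$\beta:=\Pr(f>K^{-5})\le(32K^{11}L/N)^L=N^{-L(1-o(1))}.\tag{A4}$$

**Second moment.** Write $\phi_e^2$ as an average over $\omega$ and $\omega'$. When $f\le K^{-5}$, use Eq. (A3). Otherwise bound one factor by $\epsilon^{-K}$ and use Eq. (A1) for the other. Since $\mathbb E_e\phi_e=(1+o(1))\hat g$, we obtain, uniformly in $y$,

$$\mathbb E_e(\phi_e-\hat g)^2\le o(1)\,\hat g^2+2\beta\epsilon^{-K}\hat g.\tag{A5}$$

On the set $\mathcal T=\{y:\epsilon^K\hat g(y)\ge N^{-(1-\gamma/2)L}\}$, the right side is $o(1)\hat g^2$ by Eq. (A4). The contribution of $\mathcal T$ to Eq. (A2) thus tends to zero.

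Finally, $KI_\epsilon\le(1-\gamma)L\ln N$. By the law of large numbers, $\epsilon^Kg_K\ge2N^{-(1-\gamma/2)L}$ with $g_K$-probability tending to one. The set where $\hat g<g_K/2$ has $g_K$-probability at most $2\|\hat g-g_K\|_1$. Hence the complement of $\mathcal T$ has vanishing mass under $g_K$, and so also under $\hat g$ and $\mathbb E_e\phi_e$. This proves Eq. (A2). ∎

## Appendix B: Proof of Theorem 3

We first build fields whose subset sums form a perfect lattice, but in which $b$ of the spins take nearly independent values at order $L^2$ consecutive sites. We then use these spins to displace the levels.

### 1. Random binary expansions

Let $M$ be a positive multiple of four and let $R\ge1$ be an integer. With independent fair bits $a_{ij}$, set

$$w_j=2^j+\sum_{j<i<M+R}a_{ij}2^i,\qquad0\le j<M.\tag{B1}$$

Each $w_j$ is an odd multiple of $2^j$. Solving successively modulo $2,4,8,\dots$ shows that every integer $z$ has a unique expansion

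$$z=\sum_{j<M}w_j\sigma_j(z)+2^MF(z),\qquad\sigma_j(z)\in\{0,1\},\quad F(z)\in\mathbb Z.\tag{B2}$$

In particular $F(z+2^M)=F(z)+1$.

**Lemma.** Let $k\le M/32$, and let $0,z_1,\dots,z_k$ be distinct modulo $2^{M/2}$. Then the residues of $F(z_1),\dots,F(z_k)$ modulo $2^R$ are within total variation $e^{-M/128}$ of independent uniform residues.

*Proof.* Regard $\sigma_j$ and $F$ as vectors indexed by $z_1,\dots,z_k$, with all operations taken componentwise. Define integer carry vectors by $c_0=(z_1,\dots,z_k)$ and

$$c_i-\sum_{j<i}a_{ij}\sigma_j=\sigma_i+2c_{i+1},\qquad0\le i<M.\tag{B3}$$

Then $F=c_M-\sum_j\lfloor w_j/2^M\rfloor\sigma_j$. The coefficients $\lfloor w_j/2^M\rfloor$ are independent and uniform modulo $2^R$. They are also independent of all the digits and carries. If the $\sigma_j$ span $\mathbb F_2^k$, their matrix has an odd $k\times k$ minor, and $F$ is exactly uniform modulo $2^R$. It suffices to bound the probability that they fail to span.

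Let $V_i\subset\mathbb F_2^k$ be the span of $\sigma_0,\dots,\sigma_{i-1}$. Take $M/2\le i\le M-2$ and condition on the bits $a_{i'j}$ with $i'<i$. This fixes $c_i$ and $\sigma_0,\dots,\sigma_{i-1}$. Suppose that $V_i\ne\mathbb F_2^k$.

The first $i$ digits determine $z$ modulo $2^i$. Hence the functions in $V_i$ separate $z_1,\dots,z_k$ and have no common zero. If $V_i$ were closed under products, it would contain the indicator of each point, a contradiction. So there are $j_1<j_2<i$ and a linear form $\psi$ that vanishes on $V_i$ and has $\psi(\sigma_{j_1}\sigma_{j_2})=1$.

For every integer $t$ we have $\lfloor t/2\rfloor\equiv\binom t2\pmod2$. Eq. (B3) therefore gives

$$c_{i+1}\equiv\binom{c_i}2+(1-c_i)\sum_{j<i}a_{ij}\sigma_j+\sum_{j<j'<i}a_{ij}a_{ij'}\sigma_j\sigma_{j'}\pmod2.$$

With the other bits fixed, $\psi(c_{i+1})$ equals $a_{ij_1}a_{ij_2}$ plus an affine function of these two bits. It is thus nonzero with probability at least $1/4$. But $c_{i+1}\bmod2$ belongs to $V_{i+2}$ by Eq. (B3), so in that case $\dim V_{i+2}>\dim V_i$.

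The steps $i=M/2,M/2+2,\dots,M-2$ provide $M/4$ trials. Each succeeds with conditional probability at least $1/4$ until the span is full. By Hoeffding's inequality,

$$\Pr(V_M\ne\mathbb F_2^k)\le\Pr[\mathrm{Bin}(M/4,1/4)<M/32]\le e^{-M/128}.\qquad∎$$

### 2. From order $M$ to order $M^2$ independent values

Take $M=4\lfloor L/12\rfloor$, and let $T$ be the largest power of two not exceeding $M/(256b)$. Use two independent expansions: $(w,F)$ with $R=M+b$, and $(w',F')$ with $R=b$.

Write an integer as $x=t+T\rho$ with $0\le t<T$, and call $\rho$ its *row*. Define

$$u(x)=F'\big(F(\rho)+t\big)\bmod q.\tag{B4}$$

We claim that on $T$ consecutive rows, none divisible by $2^{M/2}$, the $T^2$ values of $u$ are within total variation $3Te^{-M/512}$ of independent uniform residues.

The function $F'\bmod q$ has period $2^{M+b}$. For fixed $w'$, let $\mu$ be the law of the string $(F'(Y+t)\bmod q)_{0\le t<T}$, where $Y$ is uniform modulo $2^{M+b}$. We control $\mu$ through its collision probability, as in the leftover hash lemma [19].

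Let $Y'$ be an independent copy of $Y$. Except with probability $4T2^{-M/2}$, the $2T$ integers $Y+t$ and $Y'+t$ are distinct and nonzero modulo $2^{M/2}$. The Lemma gives, for large $M$,

$$\mathbb E_{w'}\sum_\alpha\mu(\alpha)^2\le q^{-T}+2e^{-M/128}.$$

Since $q^T\le e^{M/256}$, the Cauchy-Schwarz inequality yields

$$\mathbb E_{w'}\sum_\alpha|\mu(\alpha)-q^{-T}|\le\big(2q^Te^{-M/128}\big)^{1/2}\le2e^{-M/512}.\tag{B5}$$

Now apply the Lemma to $F$. At a cost of $e^{-M/128}$, we may replace the $T$ values $F(\rho)$ by independent uniform residues modulo $2^{M+b}$, independent of $w'$. Given $w'$, the rows of $u$ are then independent with law $\mu$. Summing Eq. (B5) over the rows proves the claim.

### 3. The Hamiltonian

Put $Q=Tq4^M$, which is at most $TqN^{2/3}$. Divide the $L$ bits $S^z_\ell+\frac12$ into five groups. Two groups are strings $\sigma,\sigma'\in\{0,1\}^M$. The other three are the binary digits of integers $t\in[0,T)$, $u\in[0,q)$ and $v\in[0,N/Q)$. Define

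$$x=t+T\sum_jw_j\sigma_j+T2^M\Big(\sum_jw_j'\sigma_j'-t\Big)+T4^M(u+qv),\tag{B6}$$

$$H=x+\Big(A+\frac1q\Big)u,\qquad A=\Big\lfloor\frac{T(T-1)}q\Big\rfloor.\tag{B7}$$

This Hamiltonian is linear in the bits. Each field is either deterministic or a fixed multiple of its own weight $w_j$ or $w_j'$. The fields are therefore independent and have the stated distributions.

Allow $v$ for a moment to range over $\mathbb Z$. Any integer $x$ determines $t$ and its row $\rho$. Applying the uniqueness of Eq. (B2) twice shows that Eq. (B6) has exactly one solution, and that it satisfies

$$u+qv=F'\big(F(\rho)+t\big).$$

Thus $u$ is the function (B4). Moreover $|x-Qv|<3MQ$. Every integer $x\in[3MQ,N-3MQ]$ consequently has $0\le v<N/Q$, and so comes from exactly one spin configuration. Since $0\le H-x\le qA\le L^2$ and $MQ=o(N^{3/4})$, part (i) follows.

All levels lie on the grid $q^{-1}\mathbb Z$. Away from the edges, the site $k+j/q$, with $k$ an integer and $0\le j<q$, carries a level exactly when

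$$u(k-Aj)=j,\tag{B8}$$

and that level is simple.

Consider the $qA$ sites in $[E_*,E_*+A)$. Their arguments $k-Aj$ are distinct and form an interval of $qA\le T(T-1)$ integers. This interval is contained in $T$ consecutive rows. For all but an exponentially small fraction of the $E_*$, these rows avoid both the edges and the multiples of $2^{M/2}$. By the claim following Eq. (B4), the sites are then occupied independently with probability $1/q$, up to a total variation error $3Te^{-M/512}$.

For independent occupation, the successive spacings are independent with law (12). By Chernoff's bound, the interval contains at least $\lfloor A/2\rfloor+1$ levels except with probability $e^{-A/8}$. Since $A$ is of order $L^2$ at fixed $q$, part (ii) follows. ∎
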